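# Lower bounds and exact exponents for the rescaled pure greedy learning algorithm on the event that it stops

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Cai studied a rescaled pure greedy learning algorithm that runs at least $T\ge n$ iterations on $n$ samples and stops when an $l_1$ test is passed. We determine its accuracy on the event that it stops. We consider bounded labels, a Hölder regression function, and a Hölder Mercer kernel bounded away from zero on a compact Euclidean set. The samples are polynomially $\beta$-mixing of order $\gamma$, with exponentially converging marginals. Let $p<1$ and $q\le1$ be the capacity and approximation exponents. For $T=\lceil n^a\rceil$, the worst-case exponent of the squared error is exactly

$$\min\Big\{\frac{2aq}{4-q},\ q,\ \frac{2}{2+p},\ \frac{\gamma}{\gamma+1}\Big\},$$

provided that $a\ge2$, or that $a\ge1$ and the labels are conditionally independent. For $a\ge2$ this strictly improves the published exponent. For $T=n$ the published bound fails: on one fixed noiseless i.i.d. problem, for which it predicts a rate near $n^{-1}$, the error is at least $n^{-2/3}/\log n$ with high probability along a subsequence.

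**Keywords:** rescaled pure greedy algorithm; stopping rule; lower bound; $\beta$-mixing; drift error; learning rate

## 1. Introduction and assumptions

Greedy learning schemes build an estimator one dictionary element at a time, and their accuracy depends on the rule that ends the iteration. Guo and Cai [1] combined the rescaled pure greedy algorithm (RPGA) of Petrova [2] with an $l_1$ stopping test, and stated a learning rate for dependent, non-identically distributed samples. We ask what rate this estimator really has.

Let $X\subset[0,1]^d$ be compact. Let $\rho$ be a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We write $\|\cdot\|$ for the norm of $L^2_{\rho_X}$. The observations are $z_i=(x_i,y_i)$, where $x_i$ has law $\rho_X^{(i)}$ and $y_i$ has law $\rho(\cdot|x_i)$ given $x_i$. We identify a function with its vector of sample values where convenient, and put

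$$\langle f,g\rangle_n=\frac1n\sum_{i=1}^nf(x_i)g(x_i),\qquad \mathcal E_{\mathbf z}(f)=\|y-f\|_n^2,\qquad \xi_i=y_i-f_\rho(x_i).$$

For a symmetric kernel $K$, let $K_u=K(u,\cdot)$ and $\mathcal H_{K,\mathbf z}=\operatorname{span}\{K_{x_1},\dots,K_{x_n}\}$, with

$$\|f\|_{l_1}=\min\Big\{\sum_i|\alpha_i|:f=\sum_i\alpha_iK_{x_i}\Big\}.$$

Truncation to $[-M,M]$ is denoted by $\pi_M$. The learning algorithm of [1] is the following.

**Algorithm 1 (RPGLA).**

**Input:** $\mathbf z$, $K$ and an integer $T\ge n$. Set $f_0=0$.

**Step $k\ge1$:** Choose $\varphi_k$ among the $K_{x_i}/\|K_{x_i}\|_n$ to maximize $|\lambda_k|$, where $\lambda_k=\langle y-f_{k-1},\varphi_k\rangle_n$. Ties are broken arbitrarily. If $\lambda_k=0$, set $f_k=f_{k-1}$. Otherwise set

$$\hat f_k=f_{k-1}+\lambda_k\varphi_k,\qquad s_k=\frac{\langle y,\hat f_k\rangle_n}{\|\hat f_k\|_n^2},\qquad f_k=s_k\hat f_k.$$

**Output:** $\pi_M(f_\tau)$, where $\tau$ is the first $k\ge T$ with $\|y-f_k\|_n^2+\|f_k\|_{l_1}\le\|y\|_n^2$.

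Since $\langle y-f_k,f_k\rangle_n=0$, the test is equivalent to

$$\|f_k\|_{l_1}\le\|f_k\|_n^2. \tag{1.1}$$

It need not ever be passed. Indeed, if $|y|\le M$ and $M\sup|K|<1$, no nonzero iterate satisfies (1.1). An error bound for this algorithm can therefore only concern the event $\{\tau<\infty\}$. All our lower bounds include a proof that the algorithm stops.

Barron et al. [3] obtained rates up to $(n/\log n)^{-1/2}$ for greedy learning with complexity regularization. Faster rates for i.i.d. samples were reported by Chen et al. [4] for a semi-supervised orthogonal greedy scheme, and by Zhang et al. [5] for rescaled greedy learning. Sancetta [6] treated greedy prediction from dependent data. On the negative side, Klusowski and Siegel [7] proved sharp approximation lower bounds for the pure greedy algorithm, and Siegel and Xu [8] showed that orthogonal greedy iterates can have arbitrarily large variation norm. For Algorithm 1, Theorem 2 of [1] states the rate $n^{-\theta'}$ for every $T\ge n$, where

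$$\theta'=\zeta\min\Big\{\frac q{2-q},\frac2{2+p}\Big\},\qquad 0<\zeta<\frac\gamma{\gamma+1}. \tag{1.2}$$

We know of no earlier lower bound for this algorithm. We show that (1.2) fails in general for $T=n$, while for Mercer kernels and $T\ge n^2$ it can always be improved.

The improvement in $q$ comes from Lemma 5.1: once the test is passed, the hypothesis error is linear, rather than quadratic, in the norm of the comparison function. Its proof uses a halving argument familiar from gradient methods [9]. The sample error is treated by the coupling and chaining method of Doukhan et al. [10]. That dependence need not reduce the effective sample size is known in other settings; see [11, 12].

We use the following assumptions. The drift and capacity conditions come from [13] and [14].

**(A1)** $|y|\le M$ and $0<k_0\le K\le k_1$. For some $0<s\le1$, the functions $f_\rho$ and $K_u$, $u\in X$, have Hölder norm $\|\cdot\|_{C^s}$ at most $C_s$.

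**(A2)** With $\sigma_i^j=\sigma(z_i,\dots,z_j)$, for all $l\ge1$,

$$\beta(l)=\sup_j\mathbb E\sup_{A\in\sigma_{j+l}^\infty}|P(A|\sigma_1^j)-P(A)|\le\beta_0l^{-\gamma}.$$

**(A3)** $\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le C_0\alpha^i$ for some $0<\alpha<1$.

**(A4)** Let $B_1$ be the convex hull of $\{\pm K_u:u\in X\}$. Its covering numbers in every empirical $L^2$ norm satisfy $\log\mathcal N_2(B_1,\epsilon)\le c_p\epsilon^{-p}$, where $0<p<1$.

**(A5)** Let $\|h\|_{\mathcal H_1}$ be the infimum of $\sum_j|\alpha_j|$ over all expansions $h=\sum_j\alpha_jK_{u_j}/\|K_{u_j}\|$ with $u_j\in X$. For some $0<q\le1$ and all $0<\lambda\le1$,

$$\mathcal D(\lambda)=\inf_h\big\{\|h-f_\rho\|^2+\lambda\|h\|_{\mathcal H_1}\big\}\le c_q\lambda^q.$$

A *problem* is a choice of $X$, $K$, $\rho$ and sampling process satisfying (A1)–(A5). It is a *Mercer problem* if $K$ is positive semidefinite. Its labels are *conditionally independent* if, given all the inputs, they are independent with laws $\rho(\cdot|x_i)$.

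These are the hypotheses of [1], specialized to Euclidean $X$, symmetric $K$ and a common Hölder exponent. In [1] the map $x\mapsto\rho(\cdot|x)$ is also assumed to be Hölder continuous. Our upper bound does not need this, and all our examples satisfy it.

**Remark.** Although [1] allows $p<2$, taking $p<1$ loses nothing for Mercer problems. In the reproducing kernel Hilbert space $\mathcal H_K$, the set $\{K_u\}$ has covering numbers $O(\epsilon^{-V})$ with $V=2d/s$. Hence $B_1$ has entropy $O(\epsilon^{-2V/(V+2)})$ in $\mathcal H_K$ [15, Theorem 2.6.9]. By Sudakov's inequality, the unit ball of $\mathcal H_K$ has empirical $L^2$ entropy $O(\epsilon^{-2})$. Composing the two covers gives (A4) with $p=V/(V+1)<1$.

We call $d$ and the constants in (A1)–(A5) *structural*. The letter $C$ denotes a quantity depending only on them, and $n\ge2$ throughout.

Section 2 states the results. Sections 3–5 estimate the drift, sample and hypothesis errors. Section 6 completes the upper bound and constructs the examples.

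## 2. Error decomposition and main results

Put $\kappa=2q/(4-q)$ if the labels are conditionally independent, and $\kappa=q/2$ otherwise. Put $\chi=0$ if $\rho_X^{(i)}=\rho_X$ for all $i$, and $\chi=1$ otherwise. Define

$$\varepsilon_n=\max\big\{T^{-\kappa},\ \chi n^{-q},\ n^{-2/(2+p)},\ n^{-\gamma/(\gamma+1)}\big\},\qquad R=\varepsilon_n^{1-1/q}. \tag{2.1}$$

Then $1/n\le\varepsilon_n\le1$ and $1\le R\le n^{1/q}$. For a Mercer problem, (A5) with $\lambda=\varepsilon_n^{1/q}$ provides a nonrandom $h$ such that

$$\|h-f_\rho\|^2\le C\varepsilon_n,\qquad \|h\|_K+\|h\|_{C^s}\le CR. \tag{2.2}$$

Fix $C_1$ so that $C_0\alpha^i\le n^{-1-2/q}$ whenever $i>C_1\log n$, and let $n_0=\chi\min\{n,\lceil C_1\log n\rceil\}$. Split the vector of sample values of $w=h-f_\rho$ as $w'+w''$, supported on $i\le n_0$ and $i>n_0$ respectively.

By (1.1), $f_\tau$ belongs to $\mathcal F=M^2B_1$. For $f\in\mathcal F$ and $\Delta=f_\rho-f$, the identity $y-f=\xi+\Delta$ gives

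$$\|\Delta\|^2=\mathcal P+\mathcal S+\mathcal H+\mathcal A, \tag{2.3}$$

where the drift, sample, hypothesis and approximation errors are

$$\begin{aligned}
\mathcal P&=-\langle y-f,w'\rangle_n,&\qquad \mathcal S&=\|\Delta\|^2-\|\Delta\|_n^2-\langle\xi,\Delta\rangle_n,\\
\mathcal H&=\langle y-f,h-f\rangle_n,&\qquad \mathcal A&=-\langle y-f,w''\rangle_n.
\end{aligned}$$

**Theorem 1.** *For every Mercer problem, $T\ge n$ and $0<\delta<1$,*

$$P\big\{\tau<\infty\ \text{and}\ \|f_\tau-f_\rho\|^2>C\delta^{-2}\varepsilon_n\log^6n\big\}\le\delta.$$

*The same holds with $\pi_M(f_\tau)$ in place of $f_\tau$.*

**Theorem 2.** *Fix $0<p<1$, $0<q\le1$ and $\gamma>0$. There are values of the other structural constants, and $c,n_1>0$, with the following property. For all $T\ge n\ge n_1$ and each $\eta$ below, some Mercer problem with conditionally independent labels satisfies*

$$P\big\{\tau<\infty\ \text{and}\ \|\pi_M(f_\tau)-f_\rho\|^2\ge c\eta\big\}\ge\tfrac12.$$

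*(a) $\eta=T^{-2q/(4-q)}$, with noiseless i.i.d. samples.*

*(b) $\eta=n^{-q}$, if $q<1$, with noiseless independent samples of which only the first has a marginal different from $\rho_X$.*

*(c) $\eta=n^{-\gamma/(\gamma+1)}$, with noiseless samples from a stationary Markov chain.*

*(d) $\eta=n^{-2/(2+p)}$, with i.i.d. samples.*

Fix $p,q,\gamma$ and $T=\lceil n^a\rceil$. Call $\theta$ *valid* for a class of problems if, for all values of the other structural constants and all $\delta>0$, there is $C_\delta$ such that

$$P\{\tau<\infty\ \text{and}\ \|\pi_M(f_\tau)-f_\rho\|^2>C_\delta n^{-\theta}\}\le\delta$$

for every $n$ and every problem in the class with those constants.

**Corollary 1.** *The supremum of the valid exponents equals*

$$\min\Big\{\frac{2aq}{4-q},\ q,\ \frac2{2+p},\ \frac\gamma{\gamma+1}\Big\} \tag{2.4}$$

*for the class of all Mercer problems when $a\ge2$, and for those with conditionally independent labels when $a\ge1$. If the latter class is restricted to $\chi=0$, the entry $q$ is deleted.*

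Thus the best exponent available through the choice of $T$ is $\min\{q,2/(2+p),\gamma/(\gamma+1)\}$, which strictly exceeds (1.2). Moreover, a single observation from a different marginal can lower the exponent. For general labels and $1\le a<2$, Theorems 1 and 2 can leave a gap, which we do not close.

The problems in Theorem 2 depend on $n$ and $T$. For a fixed problem, the next result shows that stopping is asymptotically possible only when (A5) holds with $q=1$.

**Corollary 2.** *If a fixed Mercer problem has $\sup_{0<\lambda\le1}\mathcal D(\lambda)/\lambda=\infty$, then $P\{\tau<\infty\}\to0$ as $n\to\infty$, uniformly in $T\ge n$.*

Finally, (1.2) fails even if its constant may depend on the problem.

**Theorem 3.** *There are two fixed problems with noiseless i.i.d. samples, satisfying the assumptions with $q=1$ and every $p$ and $\gamma$, that have the following properties.*

*(a) The first is a Mercer problem, $\rho_X$ has full support, and $f_\rho$ is a multiple of one kernel section. With $T=n$, along a sequence $n\to\infty$,*

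$$P\big\{\tau=n\ \text{and}\ \|\pi_M(f_\tau)-f_\rho\|^2\ge n^{-2/3}/\log n\big\}\to1.$$

*(b) The second has an indefinite kernel. For all $T\ge n$, almost surely $\tau=T$ and $\|\pi_M(f_\tau)-f_\rho\|^2\ge1/4$.*

The discrepancy with [1] arises in its inequality (5.5), which applies the RPGA estimate to a comparison function that need not belong to $\mathcal H_{K,\mathbf z}$. Part (b) shows that positive semidefiniteness cannot simply be dropped from Theorem 1.

## 3. Estimates for the drift error

Sections 3–5 concern a Mercer problem.

**Proposition 1.** *If $\|g\|_{C^s}\le CR$, then*

$$\big|\mathbb Eg(x_i)^2-\|g\|^2\big|\le C/n\qquad(n_0<i\le n). \tag{3.1}$$

*Moreover, for every $f\in\mathcal F$,*

$$|\mathcal P|+R^{-1}\|w'\|_n^2\le C\varepsilon_n\log n. \tag{3.2}$$

*Proof.* Both left sides vanish if $\chi=0$, so let $\chi=1$. Since $\|g^2\|_{C^s}\le CR^2\le Cn^{2/q}$, (A3) and the choice of $n_0$ give (3.1). Since $|y-f|\le C$ and $|w|\le CR$, the left side of (3.2) is at most $CRn_0/n$. Finally, $\varepsilon_n\ge n^{-q}$ implies $R/n\le\varepsilon_n$. ∎

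## 4. Estimates for the sample error

Replacing $\gamma$ by $\min\{\gamma,2/p\}$ preserves (A2) and does not change $\varepsilon_n$. We therefore assume $\gamma\le2/p$ in this section.

**Lemma 4.1.** *Let $\mathcal G=\{t(f_\rho-f):f\in\mathcal F,\ 0\le t\le1\}$. For $1/n\le b\le C$, every subset of $\mathcal G$ contains a $b$-net in the supremum norm whose cardinality has logarithm at most $Cb^{-p}\log^2n$.*

*Proof.* Suppose that $\mathcal F$ shatters $F$ points with margin $\eta$. By the Varshamov–Gilbert bound, there are at least $e^{F/8}$ sign patterns at mutual Hamming distance at least $F/4$. The corresponding functions are $\eta$-separated in the empirical $L^2$ norm on these points. So (A4) gives $F\le C\eta^{-p}$.

We use the theorem of Alon et al. [16]. If a class bounded by $B$ has fat-shattering dimension $F$ at margin $\eta/4$, then its $\eta$-entropy in the maximum norm on any $N$ points is at most a universal multiple of $(1+F)\log^2(2+NB/\eta)$.

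By (A1), there is a set of $N\le Cn^{d/s}$ points of $X$ on which the supremum distance between any two members of $\mathcal F$ is attained up to $1/(8n)$. Apply the theorem on this set with $\eta=b/16$. This gives a $b/4$-net of $\mathcal F$ of the required size. Discretizing $t$ gives a $b/2$-net of $\mathcal G$ and adds $O(\log n)$ to the entropy. Moving the centers into the given subset at most doubles the radius. ∎

Write $G(\psi)=\frac1n\sum_{n_0<i\le n}(\psi(z_i)-\mathbb E\psi(z_i))$.

**Lemma 4.2.** *Suppose that the functions $\psi$ below satisfy $\mathbb E\psi(z_i)^2\le v$ for $n_0<i\le n$. For a single function,*

$$\mathbb E|G(\psi)|\le C\big(vn^{-\gamma/(\gamma+1)}\big)^{1/2}. \tag{4.1}$$

*For at most $e^H$ functions bounded by $b$, where $H\ge1$ and $v\le b^2$,*

$$\mathbb E\max_\psi|G(\psi)|\le Cb\Big(\frac Hn\Big)^{\frac\gamma{\gamma+1}}+C\mathbf 1_{\{\gamma\ge1\}}\Big(v^{1-1/\gamma}b^{2/\gamma}\frac{H\log n}n\Big)^{1/2}. \tag{4.2}$$

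*Proof.* Split the indices into consecutive blocks of length $L$, the last possibly shorter. Berbee's lemma [17], used as in [10], gives a copy of each block that has the same law and differs from it with probability at most $\beta(L)$. The odd copies are independent, and so are the even copies.

For one function, passing to the copies costs at most $2\sqrt{v\beta(L)}$ in expectation, by Cauchy–Schwarz. The two independent sums contribute at most $C\sqrt{vL/n}$. Taking $L=\lceil n^{1/(\gamma+1)}\rceil$ proves (4.1).

For (4.2) we may assume $H\le n$, since $|G(\psi)|\le2b$. The covariance at lag $l$ is at most $\min\{v,4b^2\beta(l)\}$ in absolute value. So a block sum has variance at most its length times

$$\sigma^2=v+2\sum_{l\le L}\min\{v,4b^2\beta(l)\}.$$

Bernstein's inequality and a union bound give

$$\mathbb E\max_\psi|G(\psi)|\le C\Big(\sqrt{\sigma^2H/n}+LbH/n+b\beta(L)\Big).$$

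Take $L=\lceil(n/H)^{1/(\gamma+1)}\rceil$. The last two terms are then at most $Cb(H/n)^{\gamma/(\gamma+1)}$. If $\gamma<1$, then $\sigma^2\le Cb^2L^{1-\gamma}$, and the first term obeys the same bound. If $\gamma\ge1$, the inequality $\min\{v,b^2l^{-\gamma}\}\le v^{1-1/\gamma}b^{2/\gamma}/l$ gives $\sigma^2\le Cv^{1-1/\gamma}b^{2/\gamma}\log n$. ∎

**Proposition 2.** *Let $\epsilon=C_2\delta^{-2}\varepsilon_n\log^6n$, with $C_2$ large enough in terms of the structural constants. With probability at least $1-\delta/2$, every $f\in\mathcal F$ with $\|\Delta\|^2\ge\epsilon$ satisfies*

$$\mathcal S\le\tfrac12\|\Delta\|^2,\qquad \|\Delta\|_n^2\le\tfrac54\|\Delta\|^2.$$

*Proof.* Let $\mathcal G_\epsilon=\{g\in\mathcal G:\|g\|^2\le\epsilon\}$. Let $\Psi_g(x,y)$ be either $g(x)^2$ or $(y-f_\rho(x))g(x)$. We claim that

$$\mathbb E\sup_{g\in\mathcal G_\epsilon}\Big|\frac1n\sum_{i=1}^n\Psi_g(z_i)-\int\Psi_g\,d\rho\Big|\le C\sqrt{\epsilon\varepsilon_n}\log^3n. \tag{4.3}$$

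By (3.1) and $\mathbb E(\xi_i|x_i)=0$, the expression inside the absolute value differs from $G(\Psi_g)$ by at most $C(\log n)/n$.

Let $b_0\ge1$ be a constant bounding $\mathcal G$ uniformly, and put $b_j=2^{-j}b_0$. Let $J$ be the last index with $b_J\ge1/n$. Approximate $g$ by $g_j$ in a $b_j$-net of $\mathcal G_\epsilon$, with $g_0=0$. The remainder $\Psi_g-\Psi_{g_J}$ is at most $C/n$ uniformly.

At level $j$, the differences $\Psi_{g_j}-\Psi_{g_{j-1}}$ satisfy the hypotheses of (4.2) with

$$b=Cb_j,\qquad v=\min\{C\epsilon,b^2\},\qquad H=Cb_j^{-p}\log^2n,$$

by (3.1) and Lemma 4.1. As $p<1$, the first term of (4.2) is at most $C\varepsilon_n\log^2n$. As $p\le2/\gamma$, $1/n\le\varepsilon_n^{1+1/\gamma}$ and $\varepsilon_n\le\epsilon$, the square of the second term is at most

$$C\epsilon^{1-1/\gamma}\varepsilon_n^{1+1/\gamma}\log^3n\le C\epsilon\varepsilon_n\log^3n.$$

Summing over the $O(\log n)$ levels proves (4.3).

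By Markov's inequality, both suprema in (4.3) are at most $\epsilon/4$ with probability at least $1-\delta/2$. If $\|\Delta\|^2\ge\epsilon$, apply this to $g=\sqrt\epsilon\,\Delta/\|\Delta\|$. It follows that $|\|\Delta\|_n^2-\|\Delta\|^2|$ and $|\langle\xi,\Delta\rangle_n|$ are both at most $\|\Delta\|^2/4$. ∎

**Proposition 3.** *The random variable $W=\|w''\|_n^2+|\langle\xi,w''\rangle_n|$ satisfies $\mathbb EW\le C\varepsilon_n$. For every $f\in\mathcal F$, we have $\mathcal A\le\frac18\|\Delta\|_n^2+2W$.*

*Proof.* By (2.2) and (3.1), $\mathbb Ew(x_i)^2\le C\varepsilon_n$ for $n_0<i\le n$. Applying (4.1) to the centered function $(y-f_\rho(x))w(x)$ proves the first assertion. The second follows from $\mathcal A\le|\langle\xi,w''\rangle_n|+\|\Delta\|_n\|w''\|_n$. ∎

## 5. Estimates for the hypothesis error

The first inequality below is the standard greedy estimate; see [2, 3] and [1, Lemma 5.1]. The second comes from applying it with the iterate itself as the comparison function.

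**Lemma 5.1.** *For every $g\in\mathcal H_{K,\mathbf z}$,*

$$\mathcal E_{\mathbf z}(f_k)-\mathcal E_{\mathbf z}(g)\le\frac{4k_1^2\|g\|_{l_1}^2}k\qquad(k\ge1), \tag{5.1}$$

$$\mathcal E_{\mathbf z}(f_k)-\mathcal E_{\mathbf z}(g)\le\frac{9k_1^2\|f_k\|_{l_1}\|g\|_{l_1}}k\qquad(k\ge2). \tag{5.2}$$

*Proof.* Put $d_j=\mathcal E_{\mathbf z}(f_j)-\mathcal E_{\mathbf z}(g)$. Convexity, the orthogonality $\langle y-f_j,f_j\rangle_n=0$ and the greedy choice give

$$d_j\le2\langle y-f_j,g\rangle_n\le2k_1|\lambda_{j+1}|\,\|g\|_{l_1}. \tag{5.3}$$

Rescaling cannot increase the empirical error, so

$$\mathcal E_{\mathbf z}(f_{j+1})\le\mathcal E_{\mathbf z}(f_j)-\lambda_{j+1}^2. \tag{5.4}$$

If $d_k>0$, these imply $1/d_{j+1}\ge1/d_j+1/(4k_1^2\|g\|_{l_1}^2)$ for $j<k$. This proves (5.1).

Now apply (5.1) at step $j_0=\lfloor k/2\rfloor$ with comparison function $f_k$. Together with (5.4), it gives

$$\sum_{j=j_0}^{k-1}\lambda_{j+1}^2\le\mathcal E_{\mathbf z}(f_{j_0})-\mathcal E_{\mathbf z}(f_k)\le\frac{4k_1^2\|f_k\|_{l_1}^2}{j_0}.$$

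Since $j_0(k-j_0)\ge2k^2/9$, some $j<k$ has $|\lambda_{j+1}|\le\sqrt{18}\,k_1\|f_k\|_{l_1}/k$. Inserting this in (5.3) and using $d_k\le d_j$ proves (5.2). ∎

The function $h$ need not lie in $\mathcal H_{K,\mathbf z}$. We move it there by kernel ridge regression.

**Lemma 5.2.** *For $h\in\mathcal H_K$ and $u>0$, there is $\tilde h\in\mathcal H_{K,\mathbf z}$, depending on the sample only through its inputs, such that*

$$\|h-\tilde h\|_n\le u,\qquad\|\tilde h\|_{l_1}\le\|h\|_K^2/u.$$

*Proof.* Assume $h\ne0$ and put $\mu=u^2/\|h\|_K^2$. Let $\tilde h$ minimize $\|h-g\|_n^2+\mu\|g\|_K^2$ over $g\in\mathcal H_K$. Comparison with $g=h$ gives the first bound. The optimality condition reads

$$\tilde h=\frac1{n\mu}\sum_i(h-\tilde h)(x_i)K_{x_i},$$

so $\|\tilde h\|_{l_1}\le u/\mu$. ∎

**Proposition 4.** *There is a random variable $W'\ge0$ with $\mathbb EW'\le C\varepsilon_n$ such that, on $\{\tau<\infty\}$ and for $f=f_\tau$,*

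$$\mathcal H\le\tfrac18\|\Delta\|_n^2+C(W+W'+\varepsilon_n\log n).$$

*Proof.* Apply Lemma 5.2 with $u=\sqrt{\varepsilon_n}$ if the labels are conditionally independent, and with $u=\varepsilon_n$ otherwise. In both cases, $\varepsilon_n\ge T^{-\kappa}$ is equivalent to

$$R^2/(uT)\le\varepsilon_n. \tag{5.5}$$

Put $e=h-\tilde h$ and $W'=|\langle\xi,e\rangle_n|$. In the first case, conditioning on the inputs gives $\mathbb EW'\le2Mu/\sqrt n\le2M\varepsilon_n$. In the second, $W'\le2Mu=2M\varepsilon_n$. In both cases,

$$\langle y-f,e\rangle_n\le W'+\tfrac1{16}\|\Delta\|_n^2+4\varepsilon_n. \tag{5.6}$$

Next apply (5.2) to $g=f+\eta(\tilde h-f)$, where $\eta=1/(32R)$. We have $\|f\|_{l_1}\le M^2$ and $\|g\|_{l_1}\le M^2+C\eta R^2/u$. Expanding the square, dividing by $2\eta$ and using $R\le R^2/u$, we obtain

$$\langle y-f,\tilde h-f\rangle_n\le\frac\eta2\|\tilde h-f\|_n^2+\frac{CR^2}{uT}. \tag{5.7}$$

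On the sample, $\tilde h-f=\Delta+w'+w''-e$. Hence (3.2) gives

$$\frac\eta2\|\tilde h-f\|_n^2\le\tfrac1{16}\|\Delta\|_n^2+C(W+\varepsilon_n\log n).$$

Adding (5.6) and (5.7) and using (5.5) completes the proof. ∎

## 6. Proofs of main results

**Proof of Theorem 1.** By Markov's inequality, with probability at least $1-\delta$ the conclusion of Proposition 2 holds and $W+W'\le C\varepsilon_n/\delta$. On this event, suppose that $\tau<\infty$ and that $f=f_\tau$ has $\|\Delta\|^2\ge\epsilon$. Then (2.3) and Propositions 1–4 give

$$\|\Delta\|^2\le\Big(\frac12+\frac14\cdot\frac54\Big)\|\Delta\|^2+C\delta^{-1}\varepsilon_n\log n.$$

The coefficient on the right is $13/16$, so the bound follows. Truncation cannot increase the error, because $|f_\rho|\le M$. ∎

In all the examples we take $M=10$. We use two observations.

First, suppose that $x$ and $x'$ each have $\rho_X$-mass at least $\nu$. Since $\pi_M$ is 1-Lipschitz, for $\omega>0$,

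$$|f_\rho(x)-f_\rho(x')|-|f(x)-f(x')|\ge\omega\quad\Longrightarrow\quad\|\pi_M(f)-f_\rho\|^2\ge\frac{\nu\omega^2}2. \tag{6.1}$$

Second, for a Mercer kernel $\|\cdot\|_n$ is a norm on $\mathcal H_{K,\mathbf z}$, since $f=\sum_i\alpha_iK_{x_i}$ has $\|f\|_K^2=\sum_i\alpha_if(x_i)$. Let $f^*$ be the least squares fit in this space. By (5.1),

$$\|f_k-f^*\|_n^2\le4k_1^2\|f^*\|_{l_1}^2/k. \tag{6.2}$$

The space is finite-dimensional, so $f_k\to f^*$ in $\|\cdot\|_{l_1}$ too. Therefore, for every $T$,

$$\|f^*\|_{l_1}<\|f^*\|_n^2\quad\Longrightarrow\quad\tau<\infty. \tag{6.3}$$

**Proof of Theorem 2.** Take $s=\min\{1,1/p-1\}$ and $m=(2-q)/q\ge1$. In parts (a)–(c), let

$$X=[0,1],\qquad K(x,x')=1+(xx')^m,\qquad y=f_\rho(x)=8+\min\{x,1-x\},$$

with $\rho_X$ supported on $\{0,t\}$ for some $0<t\le1/2$. The kernel is Lipschitz, positive semidefinite and of rank two, and $1\le K\le2$. So (A1) and (A4) hold.

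The function $8K_0$ has squared error at most $t^2$. The function $8K_0+t^{1-m}(K_1-K_0)$ agrees with $f_\rho$ on $\{0,t\}$. Consequently,

$$\mathcal D(\lambda)\le8\lambda+\min\{t^2,3\lambda t^{1-m}\}\le8\lambda+(t^2)^{1-q}(3\lambda t^{1-m})^q\le11\lambda^q,$$

and (A5) holds uniformly in $t$.

*(a)* Let $t=T^{-1/(2m+1)}/36$, and draw the inputs independently and uniformly from $\{0,t\}$. With probability at least $1/2$ both points occur, and we work on this event.

The first step gives the best one-term approximation. Hence $\|y-f_k\|_n\le t$ for all $k\ge1$, and $8-t\le\|f_k\|_n\le8+t$. Put $v=K_t-K_0$, so that $\|v\|_n\le t^{2m}$. We claim that, for $1\le k\le T$,

$$f_k=c_k(K_0+\omega_kv),\qquad|\omega_k-\omega_1|\le(k-1)/T, \tag{6.4}$$

where $\omega_1\in\{0,1\}$. This is clear for $k=1$. Whenever it holds, $\omega_k\in[-1,2]$ and $7\le|c_k|\le9$.

The next kernel section is $K_0+\iota v$ with $\iota\in\{0,1\}$. Since $y-f_k$ is orthogonal to $f_k$,

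$$|\langle y-f_k,K_0+\iota v\rangle_n|=|\iota-\omega_k|\,|\langle y-f_k,v\rangle_n|\le2t^{2m+1}.$$

So the step adds $\mu(K_0+\iota v)$ with $|\mu|\le2t^{2m+1}$. Rescaling does not change the ratio of the coefficients, and therefore

$$|\omega_{k+1}-\omega_k|=\frac{|\mu(\iota-\omega_k)|}{|c_k+\mu|}\le t^{2m+1}\le\frac1T.$$

This proves (6.4). It gives $\|f_T\|_{l_1}\le27<49\le\|f_T\|_n^2$, so $\tau=T$. It also gives $|f_T(t)-f_T(0)|\le18t^{2m}\le t/2$. By (6.1), the error is at least $t^2/16$. Finally, $2/(2m+1)=2q/(4-q)$.

*(b)* Here $m>1$. Let $t=n^{-1/(m+1)}/16=n^{-q/2}/16$, and let $\rho_X$ be uniform on $\{0,t\}$. Set $x_1=1$ and draw the other inputs independently from $\rho_X$. Conditions (A2) and (A3) hold with fixed constants.

With probability at least $1/2$ the point $0$ occurs. On this event write $f^*(x)=c+\omega x^m$. The empirical variance of $x^m$ is at least $(1-t^m)^2/(2n)\ge1/(8n)$. Its empirical covariance with $y$ is at most $t(t^m+1/n)$ in absolute value. Hence

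$$|\omega|\le8(nt^{m+1}+t)\le1,\qquad|c|\le10.$$

Thus $f^*=(c-\omega)K_0+\omega K_1$ has $\|f^*\|_{l_1}\le12$, while $\|f^*\|_n\ge\frac1n\sum_iy_i\ge8$. By (6.3), the algorithm stops.

Since $\|f_\tau\|_{l_1}\le100$, we have $|f_\tau(t)-f_\tau(0)|\le100t^m\le t/2$ for large $n$. By (6.1), the error is at least $t^2/16$.

*(c)* Put $L=n^{1/(\gamma+1)}$, $\nu=L^{-\gamma}/4$ and $\rho_X=(1-\nu)\delta_0+\nu\delta_{1/2}$. Start the chain from $\rho_X$. At each step, redraw its state from $\rho_X$ with probability $1/L$, and otherwise keep it. Then

$$\beta(l)=2\nu(1-\nu)(1-1/L)^l\le L^{-\gamma}e^{-l/L}\le C_\gamma l^{-\gamma}.$$

The probability of visiting $1/2$ among the first $n$ states is at most $\nu(1+n/L)\le1/2$. If there is no visit, then $f_k=8K_0$ for all $k\ge1$. So $\tau=T$, and the error is $\nu/4$.

*(d)* Let $N=\lfloor n^{p/(2+p)}\rfloor$ and $A=N^{1-1/p}$. Take

$$X=\{1/N,2/N,\dots,1\},\qquad K(x,x')=1+A\mathbf 1_{\{x=x'\}}.$$

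The inputs are i.i.d. uniform, and $y_i=8+\xi_i$ with independent random signs $\xi_i$. Since $A\le N^{-s}$, (A1) holds. The average of the kernel sections is the constant $1+A/N$, so $\mathcal D(\lambda)\le16\lambda$.

To check (A4), note that members of $B_1$ have the form $c+Av$, with $|c|\le1$ and $\sum_x|v(x)|\le1$. Round the entries of $Av$ toward zero to multiples of $\epsilon$. With $k=\lfloor A/\epsilon\rfloor$, there are at most $\binom{k+2N}{2N}$ outcomes. For $k\ge1$, the logarithm of this number is at most

$$k\log\Big(1+\frac{2N}k\Big)+2N\log\Big(1+\frac k{2N}\Big)\le C_pk^pN^{1-p}\le C_p\epsilon^{-p}.$$

Discretizing $c$ as well proves (A4), uniformly in $N$.

Let $N_x$ be the number of observations at $x$, and let $\bar\xi_x$ be their mean noise. Given inputs that cover $X$, the variables $N_x\bar\xi_x^2$ are independent, with mean $1$ and variance at most $2$. By the inequalities of Chernoff and Chebyshev, with probability tending to one,

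$$\frac n{2N}\le N_x\le\frac{2n}N\quad(x\in X),\qquad\frac N2\le\sum_xN_x\bar\xi_x^2\le2N.$$

On this event, $f^*(x)=8+\bar\xi_x\in[7,9]$ and $\|f^*-f_\rho\|_n^2\ge N/(2n)$. The constant $1$ has $l_1$ norm at most $1$, so the indicator of a point has $l_1$ norm at most $2/A$. By Cauchy–Schwarz,

$$\|f^*\|_{l_1}\le8+\frac2A\sum_x|\bar\xi_x|\le8+\frac{4N^{1/2+1/p}}{\sqrt n}\le12.$$

The algorithm stops by (6.3), and $\|f_\tau-f^*\|_n\le48/\sqrt n$ by (6.2). For large $n$ this implies $\|f_\tau-f^*\|_\infty\le1$, so truncation has no effect, and

$$\|\pi_M(f_\tau)-f_\rho\|^2\ge\frac12\Big(\sqrt{\frac N{2n}}-\frac{48}{\sqrt n}\Big)^2\ge\frac N{8n}.$$

This is of order $n^{-2/(2+p)}$. ∎

**Proof of Corollary 1.** Theorem 1 shows that every exponent below the stated value is valid. For general labels and $a\ge2$, this uses $T^{-q/2}\le n^{-q}$. Theorem 2, with $\delta<1/2$, excludes every larger exponent. Part (b) is not needed when $q=1$, since $2/(2+p)<1$. The examples in parts (a), (c) and (d) have $\chi=0$. ∎

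**Proof of Corollary 2.** If $f_\rho$ were in the $L^2_{\rho_X}$ closure of $\mathcal F$, we would have $\mathcal D(\lambda)\le k_1M^2\lambda$. So its distance from $\mathcal F$ is positive. Since $f_\tau\in\mathcal F$, Theorem 1 gives $P\{\tau<\infty\}\le\delta$ for each fixed $\delta$, all large $n$ and all $T\ge n$. ∎

**Proof of Theorem 3.** *(a)* Let $X$ consist of $0$ and the points $u_j=4^{-j}$ $(j\ge0)$ and $t_j=2\cdot4^{-j}$ $(j\ge1)$. Let $(e_i)$ be the standard basis of $\ell^2$. For numbers $0<b_j<4^{-j}$ chosen below, define

$$\Phi(u_j)=\sum_{i=1}^j4^{-i}e_i,\qquad\Phi(t_j)=\Phi(u_{j-1})+b_je_j,\qquad\Phi(0)=\sum_{i\ge1}4^{-i}e_i.$$

Put $K(x,x')=1+\langle\Phi(x),\Phi(x')\rangle$ and $y=f_\rho(x)=8K(0,x)$.

We have $1\le K\le16/15$ and $\|\Phi(x)-\Phi(0)\|_{\ell^2}\le x$. Since $x+x'\le3|x-x'|$ for distinct points of $X$, the kernel is Lipschitz. The $i$th coordinate of $\Phi$ is at most $4^{-i}$, so $B_1$ has supremum-norm entropy $O(\log^2(1/\epsilon))$ as $\epsilon\to0$. Thus (A1), (A4) and (A5) hold with $q=1$ and every $p$.

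For $j\ge2$, give each of $u_{j-1}$ and $t_j$ mass $\nu_j$. Divide the remaining mass equally between $u_0$ and $t_1$. Start with $b_1=\nu_2=1/8$. At stage $j\ge2$, choose a sufficiently large integer $n_j$, and set

$$b_j=n_j^{-1/3}/10,\qquad\nu_{j+1}=\nu_j/(2jn_j).$$

Every requirement on $n_j$ below depends only on $j$, $\nu_j$ and $b_1,\dots,b_{j-1}$, so this recursion is legitimate.

Write $n=n_j$, $b=b_j$ and $S=\{u_0,\dots,u_{j-1},t_1,\dots,t_j\}$. Each point of $S$ has mass at least $\nu_j$, and the complement of $S$ has mass at most $1/(jn)$. For large $n$, with probability at least $1-2/j$, the sample lies in $S$ and each point of $S$ has empirical mass at least $\nu_j/2$. We work on this event.

Let $V$ be the span of the restrictions to $S$ of the $K_x$ with $x\in S\setminus\{t_j\}$. These restrictions do not depend on $b$, and each takes equal values at $t_j$ and $u_{j-1}$. On $S$,

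$$K_{t_j}=K_{u_{j-1}}+b^2\mathbf 1_{\{t_j\}},\qquad y=8K_{u_{j-1}}+8\cdot4^{-j}b\,\mathbf 1_{\{t_j\}}. \tag{6.5}$$

Thus $\|y-f_1\|_n\le b$, and so $|\lambda_i|\le b$ for $i\ge2$. Every kernel section equals $1$ at $u_0$, where $y=8$. Hence $\|f_1\|_{l_1}\le8+b\sqrt{2/\nu_j}\le9$ for large $n$.

For a nontrivial step $i\ge2$, we have $\|\hat f_i\|_n\ge7$ and $\|f_{i-1}\|_n\le9$, so

$$|s_i-1|=\frac{|\lambda_i\langle\varphi_i,f_{i-1}\rangle_n|}{\|\hat f_i\|_n^2}\le\frac9{49}|\lambda_i|,\qquad\|f_i\|_{l_1}\le|s_i|\big(\|f_{i-1}\|_{l_1}+|\lambda_i|\big).$$

With $\Lambda_k=\sum_{i=2}^k|\lambda_i|$, it follows that

$$\Lambda_k\le1\quad\Longrightarrow\quad\|f_i\|_{l_1}\le10e^{9/49}<13\quad(1\le i\le k). \tag{6.6}$$

We prove $\Lambda_n\le1$ by induction. Suppose $\Lambda_k\le1$ for some $k<n$. Let $Q$ be the empirical orthogonal projection onto $V^\perp$, and put $E_i=\|y-f_i\|_n^2-\|Qy\|_n^2$. By (6.5) and (6.6), $\|Qy\|_n\le b$ and $\|Qf_i\|_n\le13b^2$ for $i\le k$. Therefore

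$$\big|\|Q(y-f_i)\|_n^2-\|Qy\|_n^2\big|\le40b^3.$$

The sections that span $V$ are available to the algorithm, so $\|(I-Q)(y-f_i)\|_n^2\le\Gamma\lambda_{i+1}^2$ for some $\Gamma>1$. By compactness of the set of admissible empirical weights, $\Gamma$ can be chosen to depend only on $j$, $\nu_j$ and $b_1,\dots,b_{j-1}$. Consequently,

$$-40b^3\le E_i\le\Gamma\lambda_{i+1}^2+40b^3\qquad(1\le i\le k).$$

Combining this with (5.4) gives

$$E_{i+1}-40b^3\le(1-1/\Gamma)(E_i-40b^3).$$

Put $i_0=1+\lceil\Gamma\log(1/b)\rceil$. As $E_1\le b^2$, we have $E_{i_0}\le80b^3$ if $i_0\le k$. In all cases, (5.4) now gives $\sum_{i_0<i\le k}\lambda_i^2\le120b^3$. By Cauchy–Schwarz,

$$\Lambda_{k+1}\le(i_0+1)b+\sqrt{120nb^3}=(i_0+1)b+\sqrt{0.12}\le1$$

for large $n$. This completes the induction.

Thus $\|f_n\|_{l_1}<13<49\le\|f_n\|_n^2$, and $\tau=n$. By (6.5), the values of $f_n$ at $t_j$ and $u_{j-1}$ differ by at most $13b^2$, while those of $f_\rho$ differ by $8\cdot4^{-j}b$. For large $n$, (6.1) gives

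$$\|\pi_M(f_n)-f_\rho\|^2\ge\tfrac12\nu_j16^{-j}b^2\ge n^{-2/3}/\log n.$$

*(b)* Let $X=\{0,1/2,1\}$. Let $K=1$ except that $K(1/2,1)=K(1,1/2)=2$. Take $\rho_X$ uniform on $\{0,1/2\}$ and $f_\rho=7K_0+K_1$, so that $f_\rho(0)=8$ and $f_\rho(1/2)=9$. The assumptions hold with $q=1$ and every $p$.

Both $K_0$ and $K_{1/2}$ equal $1$ on the support of $\rho_X$. Hence $f_1=\bar yK_x$ for one of these sections, where $\bar y\in[8,9]$ is the mean label. All later correlations vanish, so $f_k=f_1$ for every $k\ge1$. Since $\bar y\le\bar y^2$, we have $\tau=T$. The error is $\frac12[(\bar y-8)^2+(9-\bar y)^2]\ge1/4$. ∎

## References

1. Q. Guo, B. Cai, Learning capability of the rescaled pure greedy algorithm with non-iid sampling, *Electron. Res. Arch.*, **31** (2023), 1387–1404.
2. G. Petrova, Rescaled pure greedy algorithm for Hilbert and Banach spaces, *Appl. Comput. Harmon. Anal.*, **41** (2016), 852–866.
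3. A. R. Barron, A. Cohen, W. Dahmen, R. A. DeVore, Approximation and learning by greedy algorithms, *Ann. Statist.*, **36** (2008), 64–94.
4. H. Chen, Y. C. Zhou, Y. Y. Tang, et al., Convergence rate of the semi-supervised greedy algorithm, *Neural Networks*, **44** (2013), 44–50.
5. W. Zhang, P. Ye, S. Xing, Optimality of the rescaled pure greedy learning algorithms, *Int. J. Wavelets Multiresolut. Inf. Process.*, **21** (2023).
6. A. Sancetta, Greedy algorithms for prediction, *Bernoulli*, **22** (2016), 1227–1277.
7. J. M. Klusowski, J. W. Siegel, Sharp convergence rates for matching pursuit, arXiv:2307.07679.
8. J. W. Siegel, J. Xu, Optimal convergence rates for the orthogonal greedy algorithm, arXiv:2106.15000.
9. Y. Nesterov, How to make the gradients small, *Optima*, **88** (2012), 10–11.
10. P. Doukhan, P. Massart, E. Rio, Invariance principles for absolutely regular empirical processes, *Ann. Inst. H. Poincaré Probab. Statist.*, **31** (1995), 393–427.
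11. N. Deb, D. Mukherjee, Trade-off between dependence and complexity for nonparametric learning: an empirical process approach, arXiv:2401.08978.
12. I. Ziemann, S. Tu, G. J. Pappas, N. Matni, Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss, *Proc. 41st International Conference on Machine Learning*, 2024.
13. S. Smale, D. X. Zhou, Online learning with Markov sampling, *Anal. Appl.*, **7** (2009), 87–113.
14. L. Shi, Y. L. Feng, D. X. Zhou, Concentration estimates for learning with $l^1$-regularizer and data dependent hypothesis spaces, *Appl. Comput. Harmon. Anal.*, **31** (2011), 286–302.
15. A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
16. N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, *J. ACM*, **44** (1997), 615–631.
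17. H. C. P. Berbee, *Random Walks with Stationary Increments and Renewal Theory*, Mathematical Centre Tracts 112, Amsterdam, 1979.
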